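# The Worst-Case Dimension of a Common Space in Multi-view Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel multi-view discriminant analysis (KMvDA) serves all $\binom v2$ cross-view recognition tasks among $v$ views with one common space. We ask how large this space must be when each task alone is solved in $l$ dimensions. We give a dataset on which regularized Gaussian KMvDA, with generic hyper-parameters, leaves some pair of views at chance level unless it uses more than $l(\binom v2-1)$ projections. We then show that the best possible growth in $v$ is linear. For $l\ge2$, the worst-case dimension needed to preserve all cross-view rankings on finite data, using arbitrary nonlinear maps, is exactly $(2v-3)l$ under inner-product scoring. Under Euclidean scoring it lies between $(2v-3)l$ and $(2v-3)l+v-1$. Linear growth is incompatible with a polynomial margin. For fixed $l\ge2$, a large fixed $\alpha$, a small fixed score tolerance and all large $v$, the optimal dimension at margin $v^{-\alpha}$ lies between $v^{1+1/(10\alpha)}$ and $v^{1+5/\ln\alpha}$.

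## 1 Introduction

In cross-view recognition, a probe observed in one view is matched against a gallery observed in another. A sketch may be matched against photographs, or a profile against frontal faces. With $v$ views there are $\binom v2$ pairs, and different pairs may rely on different information. One can treat each pair separately, for instance by canonical correlation analysis [9]. One can also map all views into a single space, so that each example is stored once and can be compared with every other view.

Multi-view discriminant analysis (MvDA) [10] learns such a common space with linear maps and a Fisher criterion. Li, Gui and Li [11] derived its kernel version, KMvDA, and bounded the perturbation of its eigenspace under random Fourier features [12]. They evaluate a single common space by nearest-neighbor search on all 42 ordered pairs of seven face poses. On the basis of two-view experiments, they suggest about 50 projections.

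Their analysis takes the number of projections as given. It leaves open how this number must grow with the number of views, whether the KMvDA eigenvectors use it efficiently, and whether a small common space can withstand perturbation. We study these questions in the worst case.

**Our contributions.** Suppose that each pair of views has its own $l$-dimensional embedding.

- For $v\ge3$ and Euclidean scoring, affine maps may fail to preserve the pairwise rankings in any dimension (Theorem 1).
- On an explicit dataset, regularized KMvDA with $L$ projections and generic hyper-parameters is at chance level on all but $\lceil L/l\rceil$ pairs (Theorem 2).
- On finite data, $(2v-3)l$ dimensions always suffice for inner products, and $v-1$ more suffice for distances. For $l\ge2$, no maps of any kind can guarantee fewer than $(2v-3)l$ (Theorem 3). With seven views, the factor is 11 rather than 21.
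- For fixed $l\ge2$ and a small fixed tolerance, inverse-polynomial margins allow dimension $v^{1+\varepsilon}$ for every $\varepsilon>0$, but never $v^{1+o(1)}$ (Theorem 4).

To our knowledge, the worst-case dimension had not been determined before, even up to order. The direct construction, which concatenates the pairwise spaces, uses at least $l\binom v2$ dimensions.

**Roadmap.** Section 2 gives the definitions. Section 3 treats MvDA and KMvDA. Section 4 proves the dimension bounds. Section 5 adds a margin and compares the results with earlier work. Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem setting and notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_i$ for standard basis vectors. A gallery is ranked by one of the scores

$$\omega_E(a,b)=1-\|a-b\|^2,\qquad \omega_I(a,b)=2\langle a,b\rangle .$$

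The first gives the nearest-neighbor rule of [11]. The two scores agree when $\|a\|^2+\|b\|^2=1$. Each equals $2\langle a,b\rangle$ plus a function of $a$ plus a function of $b$. The symbol $\omega$ denotes either one, used consistently within a statement.

**Definition 1.** A *pairwise system* of dimension $l$ consists of finite sets $\mathcal X_1,\dots,\mathcal X_v$ and maps $g_{jr}:\mathcal X_j\to\mathbb R^l$ for $j\ne r$. A *common space* of dimension $L$ consists of arbitrary maps $f_j:\mathcal X_j\to\mathbb R^L$. Put

$$P_{jr}(x,y)=\omega(g_{jr}(x),g_{rj}(y)),\qquad F_{jr}(x,y)=\omega(f_j(x),f_r(y)).$$

The common space is *faithful* if, for all $j\ne r$, $x\in\mathcal X_j$ and $y,y'\in\mathcal X_r$,

$$P_{jr}(x,y)>P_{jr}(x,y')\ \Longrightarrow\ F_{jr}(x,y)>F_{jr}(x,y').\tag{1}$$

Let $L_\omega(v,l)$ be the least $L$ such that every pairwise system of dimension $l$ has a faithful common space of dimension $L$.

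As in [11], a gallery comes from one view. Since $F_{jr}(x,y)=F_{rj}(y,x)$, and likewise for $P$, condition (1) also holds with the second argument fixed and the first varying.

A system is *normalized* if all $g_{jr}$ take values in the unit ball. A common rescaling normalizes any system without changing its rankings.

**Definition 2.** A common space for a normalized system is *$(\tau,\xi)$-faithful* if all $f_j$ take values in the unit ball and

$$P_{jr}(x,y)\ge P_{jr}(x,y')+\tau\ \Longrightarrow\ F_{jr}(x,y)\ge F_{jr}(x,y')+\xi .$$

We call $\tau$ the tolerance and $\xi$ the margin. The corresponding worst-case dimension is $L_\omega(v,l;\tau,\xi)$.

Our hard instances give each pair of views its own attribute. For a finite $T\subset\mathbb R^l$, let $\mathcal U(T)$ be the system with

$$\mathcal X_j=\{(x_r)_{r\ne j}:x_r\in T\},\qquad g_{jr}(x)=x_r .$$

### 2.2 Kernel multi-view discriminant analysis

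We need KMvDA only with $c$ classes and one example per class in each view. Let $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. Let $K_j$ be the kernel matrix of the examples $X_j$ in view $j$, and let $K=\operatorname{diag}(K_1,\dots,K_v)$. The scatter matrices of [11] are $D=KH^DK$ and $S=KH^SK$, where

$$H^D=\tfrac1v\mathbf 1\mathbf 1^T\otimes\big(I_c-\tfrac1c\mathbf 1\mathbf 1^T\big),\qquad H^S=I-\tfrac1v\mathbf 1\mathbf 1^T\otimes I_c .$$

For $\epsilon>0$, regularized KMvDA takes $L$ leading eigenvectors of

$$Dz=\lambda(S+\epsilon I)z.\tag{2}$$

It sets $f_j(x)=Z_j^Tk(X_j,x)$, where $Z_j$ collects their blocks for view $j$.

A Gaussian kernel matrix on distinct points is invertible. Hence every map on the training inputs has the form $Z_j^Tk(X_j,\cdot)$ for some $Z_j$.

### 2.3 Complex varieties

We use three standard facts [13].

- **(F1)** For $v\ge2$, the set $\mathcal V=\{(a_jb_r-a_rb_j)_{j<r}:a,b\in\mathbb C^v\}$ is an irreducible closed affine variety of dimension $2v-3$. It is the cone over the Grassmannian of 2-planes.
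- **(F2)** Every irreducible component of the intersection of $\mathcal V$ with $k$ affine hyperplanes has dimension at least $2v-3-k$.
- **(F3)** An irreducible closed complex affine variety of positive dimension is connected and unbounded in the usual topology.

## 3 Limits of MvDA and KMvDA

### 3.1 Linear projections

Nonlinear maps may be needed even when all the pairwise maps are linear.

**Theorem 1.** *Let $v\ge3$ and $\omega=\omega_E$. The system $\mathcal U(\{-1,0,1\})$ has no faithful common space with affine maps, in any dimension.*

*Proof.* Fix distinct views $i,j,r$, and write $f_r(y)=b+\sum_{k\ne r}y_kw_k$. The probe $0\in\mathcal X_j$ must prefer both $\pm\mathbf e_i$ to both $\pm\mathbf e_j$. With $a=f_j(0)-b$, this gives

$$\|a-w_i\|^2+\|a+w_i\|^2<\|a-w_j\|^2+\|a+w_j\|^2 .$$

Hence $\|w_i\|<\|w_j\|$. The probe $0\in\mathcal X_i$ gives the reverse inequality. ∎

### 3.2 The KMvDA eigenvectors

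**Dataset.** A subject is a sign vector $t=(t_{\{j,r\}})_{j<r}$ with $t_{\{j,r\}}\in\{\pm1\}^l$. View $j$ observes

$$x_j(t)=\sqrt j\,\big(t_{\{j,r\}}\big)_{r\ne j}.$$

The training set contains all $c=2^{l\binom v2}$ subjects, each as its own class. At test time, the gallery holds $n$ independent uniform subjects, and the probe is a uniformly chosen one of them.

The $l$-dimensional maps $g_{jr}(x_j(t))=t_{\{j,r\}}$ have rank-1 recognition rate at least $1-(n-1)2^{-l}$ on every pair. Chance level is $1/n$.

**Theorem 2.** *Let $v\ge3$, $l\ge1$ and $L\le l\binom v2$. For all but finitely many $\sigma$, and then for all but finitely many $\epsilon>0$, the following holds on this dataset. With any choice of $L$ leading eigenvectors of (2), the gallery ranking is independent of the probe on all but at most $\lceil L/l\rceil$ pairs of views. On those pairs the recognition rate is $1/n$.*

*Proof.* Let $I_j$ be the set of the $d=l(v-1)$ scalar coordinates of $t$ seen by view $j$, and let $\beta=\exp(-2/\sigma^2)$. Then

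$$K_j(t,t')=\prod_{i\in I_j}\Big(\frac{1+\beta^j}2+\frac{1-\beta^j}2\,t_it_i'\Big).$$

The characters $\chi_A(t)=\prod_{i\in A}t_i$ therefore diagonalize every $K_j$. The eigenvalues are

$$\mu_{jA}=c\,2^{-d}(1+\beta^j)^{d-|A|}(1-\beta^j)^{|A|}\quad\text{if }A\subseteq I_j,$$

and $\mu_{jA}=0$ otherwise.

Problem (2) splits over the subspaces $\mathbb R^v\otimes\chi_A$, and $D$ vanishes on the one with $A=\emptyset$. For $A\ne\emptyset$, put $\mu=(\mu_{jA})_j$ and $V(A)=\{j:A\subseteq I_j\}$. Note that $|V(A)|\le2$. On this subspace, $D$ and $S+\epsilon I$ act as

$$\tfrac1v\mu\mu^T\qquad\text{and}\qquad\operatorname{diag}(\mu_{jA}^2+\epsilon)-\tfrac1v\mu\mu^T .$$

If $V(A)=\emptyset$, all eigenvalues are zero. Otherwise there is exactly one nonzero eigenvalue,

$$\frac{\nu_A}{1-\nu_A},\qquad\text{where}\quad \nu_A=\frac1v\sum_{j\in V(A)}\frac{\mu_{jA}^2}{\mu_{jA}^2+\epsilon}.$$

Its eigenvector has entries $\mu_{jA}/(\mu_{jA}^2+\epsilon)$, which vanish outside $V(A)$.

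A nonzero $\mu_{jA}$ is a polynomial of degree $jd$ in $\beta$. So, apart from finitely many $\sigma$, different views have no nonzero kernel eigenvalue in common. The poles of $\nu_A$, as a rational function of $\epsilon$, then determine $V(A)$. Apart from finitely many $\epsilon$, it follows that $\nu_A\ne\nu_B$ whenever $V(A)\ne V(B)$. Each eigenspace with positive eigenvalue thus belongs to a single set $V$ of one or two views, and its vectors vanish outside $V$.

For a pair $V$, the value $\nu_A$ with $V(A)=V$ depends only on $|A|$ and strictly decreases in $|A|$. The largest eigenvalue belonging to $V$ therefore has multiplicity $l$. In particular, at least $l\binom v2$ eigenvalues are positive. If the leading $L$ eigenvectors involve $k$ pairs, they include the whole top eigenspace of at least $k-1$ of them. Hence $L\ge(k-1)l+1$, that is, $k\le\lceil L/l\rceil$.

For any other pair $\{j,r\}$, each coordinate vanishes identically in $f_j$ or in $f_r$. Thus $\langle f_j(x),f_r(y)\rangle=0$ for all $x,y$, and under either score the ranking does not depend on $x$. ∎

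## 4 Common Spaces of Optimal Dimension

### 4.1 Construction

We give each view an integer label and let pairs with the same label sum share coordinates. Weights with quadratic exponents suppress the interference between these pairs. Such exponents appear in Strassen's degenerations of matrix multiplication [14]. Grouping pairs of lattice points by their midpoints is the idea behind the induced matchings of Alon, Moitra and Sudakov [1]. View-dependent offsets are used in [5]; here we bend them to correct the norm terms in Euclidean distances.

**Lemma 1.** *Let $n_1,\dots,n_v\in\mathbb Z^d$ be distinct, and let $0<\delta<1$ and $0<\eta\le1$. Suppose that $\sum_\Delta\delta^{2\|\Delta\|^2}\le\eta$, where $\Delta$ runs over the set of nonzero differences $n_j-n_r$. Put*

$$\Sigma=\{n_j+n_r:j\ne r\},\qquad s_{jr}=\delta^{2\|n_j-n_r\|^2},\qquad s=\min_{j\ne r}s_{jr}.$$

*Every normalized system of dimension $l$ has a $\big(7\eta,\ \eta^2s^2/(9v)\big)$-faithful common space. Its dimension is $l|\Sigma|$ for $\omega_I$ and $l|\Sigma|+v-1$ for $\omega_E$.*

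*Proof.* Define

$$u_j(x)=\sum_{r\ne j}\delta^{\|n_j-n_r\|^2}\,\mathbf e_{n_j+n_r}\otimes g_{jr}(x)\ \in\ \mathbb R^\Sigma\otimes\mathbb R^l .$$

The summands are orthogonal, so $\|u_j(x)\|^2\le\eta\le1$.

Summand $r'$ of $u_j$ shares its coordinates with summand $j'$ of $u_r$ exactly when $n_{r'}=n_r+\Delta$ and $n_{j'}=n_j+\Delta$ for the same vector $\Delta$. By the parallelogram law, the product of their weights is $s_{jr}\delta^{2\|\Delta\|^2}$. Separating the term $\Delta=0$ gives

$$\big|\langle u_j(x),u_r(y)\rangle-s_{jr}\langle g_{jr}(x),g_{rj}(y)\rangle\big|\le\eta s_{jr}.\tag{3}$$

For $\omega_I$, take $f_j=u_j$. Then $|F_{jr}-s_{jr}P_{jr}|\le2\eta s_{jr}$. A gap of $7\eta$ in $P_{jr}$ becomes a gap of at least $3\eta s$ in $F_{jr}$.

For $\omega_E$, let $\Pi$ be the orthogonal projection of $\mathbb R^v$ onto the $(v-1)$-dimensional space $\mathbf 1^\perp$. Put $\zeta=\sqrt{\eta s/v}$ and

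$$w_j(x)=\frac12\sum_{r\ne j}\big(\|u_j(x)\|^2-s_{jr}\|g_{jr}(x)\|^2\big)\mathbf e_r,$$

$$f_j(x)=\frac13\Big(\Pi\big(\mathbf e_j+\zeta^2w_j(x)\big),\ \zeta u_j(x)\Big).$$

Since $\|w_j\|\le\sqrt v/2$, we have $\|f_j\|\le1$. Omitting the arguments $x$ and $y$,

$$\begin{aligned}
9\|f_j-f_r\|^2&=2+2\zeta^2\langle\mathbf e_j-\mathbf e_r,w_j-w_r\rangle+\zeta^2\|u_j-u_r\|^2+\zeta^4\|\Pi(w_j-w_r)\|^2\\
&=2+\zeta^2\big(s_{jr}\|g_{jr}\|^2+s_{jr}\|g_{rj}\|^2-2\langle u_j,u_r\rangle\big)+\zeta^4\|\Pi(w_j-w_r)\|^2 .
\end{aligned}$$

The last term is at most $\zeta^4v=\zeta^2\eta s$. By (3), the whole expression is within $3\eta\zeta^2s_{jr}$ of $2+\zeta^2s_{jr}\|g_{jr}-g_{rj}\|^2$. A gap of $7\eta$ in $P_{jr}$ therefore becomes a gap of at least $\eta\zeta^2s/9=\eta^2s^2/(9v)$. ∎

The maps $f_j$ are fixed linear or quadratic functions of the pairwise outputs. The guarantee therefore extends to unseen examples whose pairwise outputs lie in the unit ball.

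### 4.2 Analysis of the lower bound

#### 4.2.1 A rank bound for blocks of unknown scale

The construction gives different pairs very different scales. A lower bound must allow any scales, and it has no control over inner products within a view. One skew-symmetric multiplier handles both difficulties. Skew-symmetry removes the diagonal in a similar way in the proofs of the Erdős–Heilbronn bound on restricted sumsets [2, 8], where the number $2v-3$ also arises.

**Lemma 2.** *Let $s_{jr}=s_{rj}>0$ for $j\ne r$. There are $a,b\in\mathbb C^v$ such that $\psi_{jr}=a_jb_r-a_rb_j$ satisfies $s_{jr}|\psi_{jr}|\le1$ for all pairs, with equality for at least $2v-3$ unordered pairs.*

*Proof.* The point $0\in\mathcal V$ satisfies all the inequalities. Among the points of $\mathcal V$ that do so, choose $\psi^*$ with the largest number $k$ of equalities. Suppose that $k<2v-3$.

Fix these $k$ coordinates at their values in $\psi^*$. By (F1) and (F2), an irreducible component through $\psi^*$ of the resulting slice has positive dimension. By (F3), it is connected and unbounded.

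On this component, the maximum of $s_{jr}|\psi_{jr}|$ over the remaining pairs is continuous and unbounded, and it is less than 1 at $\psi^*$. It therefore equals 1 somewhere. That point satisfies all the inequalities with more than $k$ equalities, a contradiction. ∎

Below, $U_j\in\mathbb R^{L\times(v-1)p}$ has columns indexed by $(r,i)$ with $r\ne j$ and $i\le p$. The matrix $J_{jr}$ has the shape of $U_j^TU_r$. It has ones in the $p$ positions $((r,i),(j,i))$ and zeros elsewhere.

**Lemma 3.** *Suppose that $U_j^TU_r=s_{jr}(J_{jr}+E_{jr})$ for all $j\ne r$, where $s_{jr}=s_{rj}>0$ and $\|E_{jr}\|\le1/v$. Then $L\ge(2v-3)p$.*

*Proof.* Take $\psi$ from Lemma 2, and let $M$ be the block matrix with

$$M_{jr}=\psi_{jr}U_j^TU_r=(a_jU_j)^T(b_rU_r)-(b_jU_j)^T(a_rU_r).$$

Its rank is at most $2L$, and its diagonal blocks vanish.

Let $M_0$ have off-diagonal blocks $\psi_{jr}s_{jr}J_{jr}$ and zero diagonal blocks. Each row and column of $M_0$ has at most one nonzero entry. At least $2(2v-3)p$ entries have modulus 1, so $M_0$ has at least that many singular values equal to 1.

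The off-diagonal blocks of $M-M_0$ have norm at most $1/v$, so $\|M-M_0\|\le(v-1)/v<1$. Weyl's inequality gives $\operatorname{rank}M\ge2(2v-3)p$. ∎

If all $E_{jr}$ vanish, the choice $\psi_{jr}=j-r$ gives $L\ge p\binom v2$. The small error allowed in (3) is thus essential to the saving.

#### 4.2.2 From rankings to matrices

Condition (1) compares only scores that share an argument. We first remove this restriction. Given $T_0\subseteq T$, call a point of $\mathcal X_j$ *basic* if all its coordinates lie in $T_0$. Say that a faithful space has *slack* $\xi$ if the conclusion of (1) always holds with a difference of at least $\xi$.

**Lemma 4.** *Let $l\ge2$, and let $T_0$ be a finite set of nonzero vectors in the unit ball of $\mathbb R^l$. There is a finite $T\supseteq T_0$, depending only on $T_0$ and $\omega$, such that every faithful common space for $\mathcal U(T)$ satisfies*

$$-\tfrac12\le P_{jr}(x,y)<P_{jr}(x',y')\le\tfrac12\ \Longrightarrow\ F_{jr}(x,y)<F_{jr}(x',y')$$

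*for all basic $x,x',y,y'$. If the space has slack $\xi$, the last difference is at least $\xi$.*

*Proof.* Let $a,b,a',b'\in T_0$ satisfy $-\frac12\le\omega(a,b)<\omega(a',b')\le\frac12$. Choose $c_1<c_2<c_3$ strictly between these two scores. We find $a_1,b_1\in\mathbb R^l$ with

$$\omega(a_1,b)=c_1,\qquad\omega(a_1,b_1)=c_2,\qquad\omega(a',b_1)=c_3 .$$

For $\omega_E$, we need a three-step path from $b$ to $a'$ with step lengths $\sqrt{1-c_i}\in[\sqrt{1/2},\sqrt{3/2}]$. Each length is less than the sum of the other two, and their total exceeds $2\ge\|b-a'\|$. The polygon inequalities hold, so such a path exists in any plane through $b$ and $a'$.

For $\omega_I$, the first equation defines an affine hyperplane. If it contains a point $a_1$ linearly independent of $a'$, the other two equations can be solved for $b_1$. Otherwise the hyperplane is the line $\mathbb Ra'$, which forces $c_1=0$. Then take $a_1=(c_2/c_3)a'$ and any $b_1$ satisfying the third equation.

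Let $T$ consist of $T_0$ and these two points for every such quadruple. Given basic $x,x',y,y'$, use the quadruple $(x_r,y_j,x'_r,y'_j)$. Let $\tilde x\in\mathcal X_j$ have all coordinates $a_1$, and let $\tilde y\in\mathcal X_r$ have all coordinates $b_1$. Along the sequence

$$(x,y),\ (\tilde x,y),\ (\tilde x,\tilde y),\ (x',\tilde y),\ (x',y'),$$

the score $P_{jr}$ strictly increases, and each step keeps one argument fixed. Apply (1) to each step. ∎

**Test sets.** Fix $1\le p\le l$ and levels $0<\theta_0<\dots<\theta_N\le1/(2\sqrt l)$. For each level $\theta$, choose $\rho,\rho'>0$ with $\rho^2+\rho'^2=1$ and $2\rho\rho'=\theta\sqrt p$. Put

$$A_\theta=\{\pm\rho\,\mathbf e_i:i\le p\},\qquad B_\theta=\big\{\rho'p^{-1/2}(\pm\mathbf e_1\pm\dots\pm\mathbf e_p)\big\}.$$

On $A_\theta\times B_\theta$ the two scores agree and take only the values $\pm\theta$.

Let $T_0$ contain all these sets, let $T$ come from Lemma 4, and fix a faithful common space for $\mathcal U(T)$. Let $\mathcal F_{jr}(\theta)$ be the set of values of $F_{jr}$ on basic pairs with $P_{jr}=\theta$. Define the inner and outer gaps

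$$\gamma_{jr}(\theta)=\min\mathcal F_{jr}(\theta)-\max\mathcal F_{jr}(-\theta),\qquad
\Gamma_{jr}(\theta)=\max\mathcal F_{jr}(\theta)-\min\mathcal F_{jr}(-\theta).$$

Lemma 4 gives

$$0<\gamma_{jr}(\theta_i)\le\Gamma_{jr}(\theta_i)\le\gamma_{jr}(\theta_{i+1}).\tag{4}$$

**Lemma 5.** *In this setting, suppose that $\gamma_{jr}(\theta_N)\le Q\,\gamma_{jr}(\theta_0)$ for all pairs. Then there are $U_j\in\mathbb R^{L\times(v-1)p}$ and numbers $s_{jr}=s_{rj}$ with $U_j^TU_r=s_{jr}(J_{jr}+E_{jr})$, where*

$$\|E_{jr}\|_F\le2\sqrt p\,(Q^{1/N}-1),\qquad\operatorname{tr}(J_{jr}^TE_{jr})=0,\qquad\gamma_{jr}(\theta_0)\le2\sqrt p\,s_{jr}\le\gamma_{jr}(\theta_N).$$

*Proof.* By (4), each pair has a level $\theta_{jr}=\theta_{rj}$ among $\theta_0,\dots,\theta_{N-1}$ at which $\Gamma_{jr}\le Q^{1/N}\gamma_{jr}$.

Draw $x\in\mathcal X_j$ with independent coordinates. Let $x_r$ be uniform on $A_{\theta_{jr}}$ if $r>j$, and uniform on $B_{\theta_{jr}}$ if $r<j$. Regard $\bar x_r=\sqrt p\,x_r/\|x_r\|$ as a vector in $\mathbb R^p$, and let $\bar x=(\bar x_r)_{r\ne j}$. This vector has mean zero and identity covariance. Define

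$$U_j=\sqrt2\;\mathbb E\big[f_j(x)\bar x^T\big].$$

Fix $j\ne r$, and draw $x\in\mathcal X_j$ and $y\in\mathcal X_r$ independently in this way. Write $F=F_{jr}(x,y)$, and let $\gamma,\Gamma$ be the gaps at level $\theta_{jr}$. Terms of $F$ that depend on only one argument contribute nothing to $\mathbb E[F\bar x\bar y^T]$. Hence

$$U_j^TU_r=\mathbb E[F\bar x\bar y^T].$$

The sign of $P_{jr}(x,y)$ is $\phi=\langle\bar x_r,\bar y_j\rangle/\sqrt p$. It is uniform on $\{\pm1\}$, and $\mathbb E[\phi\,\bar x\bar y^T]=J_{jr}/\sqrt p$. Put $s_{jr}=\mathbb E[F\phi]/\sqrt p$. Then $\gamma\le2\sqrt p\,s_{jr}\le\Gamma$, which with (4) gives the third claim.

Now write

$$F=\mathbb EF+\sqrt p\,s_{jr}\phi+F^\circ,\qquad F^\circ=F-\mathbb E[F\mid\phi].$$

Then $U_j^TU_r=s_{jr}(J_{jr}+E_{jr})$ with $s_{jr}E_{jr}=\mathbb E[F^\circ\bar x\bar y^T]$. The trace condition follows from $\mathbb E[F^\circ\phi]=0$.

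Given $\phi$, the value $F$ lies in an interval of length at most $\Gamma-\gamma$, so $|F^\circ|\le\Gamma-\gamma$. The entries of $\bar x\bar y^T$ are orthonormal random variables. By Bessel's inequality,

$$s_{jr}\|E_{jr}\|_F\le\Gamma-\gamma\le(Q^{1/N}-1)\gamma\le2\sqrt p\,(Q^{1/N}-1)s_{jr}.\qquad∎$$

### 4.3 The dimension theorem

**Theorem 3.** *For all $v\ge2$ and $l\ge2$,*

$$L_{\omega_I}(v,l)=(2v-3)l,\qquad(2v-3)l\le L_{\omega_E}(v,l)\le(2v-3)l+v-1 .$$

*The upper bounds also hold for $l=1$.*

*Proof.* **Upper bounds.** Normalize the system. Since it is finite, we can choose $\eta\in(0,1]$ with $7\eta$ below every positive difference of scores. Apply Lemma 1 with $n_j=j$, so that $\Sigma=\{3,\dots,2v-1\}$ has $2v-3$ elements. The sum in that lemma is at most $2\delta^2/(1-\delta^2)$, which is below $\eta$ for small $\delta$.

**Lower bound.** Put $Q=(2v-3)l+2$, and choose $N$ with $2\sqrt l\,(Q^{1/N}-1)\le1/v$. Take unit vectors $w_1,\dots,w_Q\in\mathbb R^l$, no two of them parallel, and let $\kappa=\max_{i\ne k}|\langle w_i,w_k\rangle|<1$. With $\theta^*=1/(2\sqrt l)$, choose levels

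$$\kappa\theta^*<\theta_0<\dots<\theta_N<\theta^*.$$

Choose $\rho_*,\rho'_*>0$ whose squares sum to 1 and with $2\rho_*\rho'_*=\theta^*$. Let $T_0$ consist of the test sets for $p=l$ and the vectors $\rho_*w_i$ and $\pm\rho'_*w_i$. Take $T$ from Lemma 4, and suppose that $\mathcal U(T)$ has a faithful common space with $L<(2v-3)l$.

Fix a pair $j\ne r$ and omit its subscripts. Let $x^i\in\mathcal X_j$ have all coordinates $\rho_*w_i$, and let $y^k_\pm\in\mathcal X_r$ have all coordinates $\pm\rho'_*w_k$. Then

$$P(x^i,y^k_\pm)=\pm\theta^*\langle w_i,w_k\rangle .$$

Let $F_0$ be the midpoint of $[\max\mathcal F(-\theta_0),\min\mathcal F(\theta_0)]$. Consider the two $Q\times Q$ matrices

$$C^\pm_{ik}=F(x^i,y^k_\pm)-F_0 .$$

By Lemma 4, their off-diagonal entries have modulus at most $\gamma(\theta_0)/2$. The same lemma gives

$$C^+_{ii}>\min\mathcal F(\theta_N)-F_0,\qquad-C^-_{ii}>F_0-\max\mathcal F(-\theta_N).$$

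The right-hand sides sum to $\gamma(\theta_N)$. So in one of the two matrices, every diagonal entry has modulus above $\gamma(\theta_N)/2$.

Both matrices have rank at most $L+2<Q$, so neither is strictly diagonally dominant. Hence $\gamma(\theta_N)\le Q\gamma(\theta_0)$.

This holds for every pair. Lemma 5 now gives matrices $U_j$ with $\|E_{jr}\|\le1/v$, and Lemma 3 gives $L\ge(2v-3)l$, a contradiction. ∎

Return to the dataset of Theorem 2, with $L=(2v-3)l+v-1$ and $v$ large. By Theorem 3 and Section 2.2, some Gaussian kernel projections of dimension $L$ reach recognition rate at least $1-(n-1)2^{-l}$ on every pair. With generic hyper-parameters, the KMvDA eigenvectors exceed chance on at most $3v-4$ of the $\binom v2$ pairs. The kernel model can represent a good solution at this dimension, but the Fisher criterion does not select it.

## 5 Common Spaces with a Margin

The bounds of [11] control the eigenspace error at rate $m^{-1/2}$ for $m$ random features. To pass from a bound on the size of a perturbation to correct rankings, one needs a margin. For example, a margin $\xi$ protects a comparison when every embedded point moves by at most $\xi/20$.

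At fixed tolerance, the construction in Theorem 3 guarantees only a margin of $\exp(-O(v^2))$. We show that a superpolynomially small margin is unavoidable in linear dimension.

### 5.1 A rank bound for polynomially related scales

**Lemma 6.** *Fix an integer $k\ge1$. Let $u_{jr}\in\mathbb R^L$ for $j\ne r$, and suppose that $s_{jr}=\langle u_{jr},u_{rj}\rangle>0$. Assume that $R=\max s_{jr}/\min s_{jr}$ satisfies $R^{2/k}\le2\sqrt v$, and that*

$$\sum_{r'\ne j}\sum_{j'\ne r}\langle u_{jr'},u_{rj'}\rangle^2\le B^2s_{jr}^2\qquad\text{for all }j\ne r.\tag{5}$$

*If $v$ is large in terms of $k$, then $L\ge c_kB^{-2}v^{1+1/(2k)}$, where $c_k>0$ depends only on $k$.*

*Proof.* Choose disjoint sets of $v'=\lfloor v/2\rfloor$ left views and $v'$ right views. Put

$$h_0=\lceil\sqrt v\rceil,\qquad M=\lfloor(v'/h_0)^{1/k}\rfloor,\qquad h_i=h_0M^i .$$

For large $v$ we have $M\ge2$ and $h_k\le v'$.

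For each right view $r$, order the left views by decreasing $s_{jr}$, and let $s_r(h)$ be the $h$-th value. Some $i<k$ satisfies $s_r(h_i)\le R^{1/k}s_r(h_{i+1})$. The same $i$ works for a set $\mathcal R$ of at least $v'/k$ right views. Write $h=h_i$.

For $r\in\mathcal R$, let $H_r$ be the first $h$ left views, and let $W_r$ be the next $h(M-1)$. Since $R^{2/k}\le2h$ and $v'\le h^2$,

$$\sum_{j\text{ left},\ j\notin H_r}\frac{s_{jr}^2}{s_r(hM)^2}\le hM\cdot2h+v'\le3h^2M.\tag{6}$$

Select each left view independently with probability $1/(2h)$. Let $\mathcal E$ be the set of pairs $(j,r)$ such that $r\in\mathcal R$, no member of $H_r$ is selected, and $j$ is a selected member of $W_r$. Since $(1-1/(2h))^h\ge1/2$,

$$|\mathcal R|M/8\le\mathbb E|\mathcal E|\le|\mathcal R|M/2 .$$

Define a matrix with rows and columns indexed by $\mathcal E$:

$$G_{(j,r'),(j',r)}=\langle u_{jr'},u_{rj'}\rangle/s_{j'r}.$$

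It has unit diagonal and rank at most $L$. Therefore $|\mathcal E|=\operatorname{tr}G\le\sqrt L\,\|G\|_F$.

By (5), the entries with $j=j'$ contribute at most $B^2$ per column to $\|G\|_F^2$. An entry with $j\ne j'$ occurs only if $j\notin H_r$, $j'\in W_r$, and both views are selected. The selection has probability $1/(4h^2)$, and $s_{j'r}\ge s_r(hM)$. By (5) and (6), the expected contribution of these entries is at most

$$\frac1{4h^2}\sum_{r\in\mathcal R}\ \sum_{j\text{ left},\ j\notin H_r}\frac{B^2s_{jr}^2}{s_r(hM)^2}\le\frac34B^2|\mathcal R|M .$$

Thus $\mathbb E\|G\|_F^2\le\frac54B^2|\mathcal R|M$, and

$$L\ge\frac{(\mathbb E|\mathcal E|)^2}{\mathbb E\|G\|_F^2}\ge\frac{|\mathcal R|M}{80B^2}\ge\frac{v'M}{80kB^2}.$$

Finally, $M$ is at least a constant multiple of $v^{1/(2k)}$. ∎

### 5.2 The trade-off

**Theorem 4.** *There is an absolute constant $\alpha_0$ with the following property. Fix either score, $l\ge2$ and $\alpha\ge\alpha_0$. There is $\tau_0>0$ such that, for every fixed $\tau\in(0,\tau_0]$ and all sufficiently large $v$,*

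$$v^{1+1/(10\alpha)}\le L_\omega(v,l;\tau,v^{-\alpha})\le v^{1+5/\ln\alpha}.$$

*The lower bound holds for every $\alpha\ge1$.*

*Proof.* **Lower bound.** Put $k=\lceil4\alpha\rceil$, so that $4\le k<5\alpha$. Choose $N$ with

$$\frac{2\alpha}N<\frac1{2k}-\frac1{10\alpha}.$$

Let $T_0$ be the union of the test sets with $p=1$ at $N+1$ levels, and take $T$ from Lemma 4. The set $T$ does not depend on $v$. After normalizing $\mathcal U(T)$, all positive score differences are therefore at least some $\tau_0\in(0,1]$ that does not depend on $v$.

For $\tau\le\tau_0$, a $(\tau,v^{-\alpha})$-faithful space is faithful with slack $v^{-\alpha}$. Lemma 4 gives $\gamma_{jr}(\theta_0)\ge v^{-\alpha}$. On the unit ball, each score ranges over an interval of length 4, so $\gamma_{jr}(\theta_N)\le4$.

Apply Lemma 5 with $Q=4v^\alpha$, and let $u_{jr}$ be the columns of $U_j$. The trace condition gives $\langle u_{jr},u_{rj}\rangle=s_{jr}$, and these numbers lie in $[v^{-\alpha}/2,\,2]$. Inequality (5) holds with $B=2Q^{1/N}$. Also $R^{2/k}\le(4v^\alpha)^{2/k}\le2\sqrt v$. Lemma 6 yields

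$$L=\Omega\big(v^{1+1/(2k)-2\alpha/N}\big),$$

which exceeds $v^{1+1/(10\alpha)}$ for large $v$.

**Upper bound.** Following the geometry of [1], we take labels in a high-dimensional grid. Put $q=\lfloor\sqrt{\alpha/5}\rfloor$, and take $\alpha_0$ large enough that $q\ge14$. Then $\ln(q/5)>1$. Let $d=\lceil\ln v/\ln(q/5)\rceil$.

Since $\sum_{i\in\mathbb Z}e^{-i^2}<1.8$, at most $(1.8e)^d\le5^d$ vectors $\Delta\in\mathbb Z^d$ have $\|\Delta\|^2\le d$. Greedy selection gives at least $(q/5)^d\ge v$ points of $\{1,\dots,q\}^d$ whose pairwise squared distances exceed $d$. Use $v$ of them as labels in Lemma 1, with $\delta=1/e$ and $\eta=\tau/7$. The hypothesis holds for large $v$, because

$$\sum_{\|\Delta\|^2>d}e^{-2\|\Delta\|^2}\le(1.8/e)^d\longrightarrow0 .$$

Here $s\ge e^{-2dq^2}$ and $d\le1+\ln v$. The margin is therefore $\Omega(v^{-4q^2-1})$, which exceeds $v^{-\alpha}$ for large $v$. Moreover,

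$$|\Sigma|\le(2q)^d\le2q\,v^{1+\ln10/\ln(q/5)}.$$

As $\alpha\to\infty$, we have $\ln10/\ln(q/5)=(2\ln10+o(1))/\ln\alpha$, and $2\ln10<5$. For large enough $\alpha_0$, it follows that $l|\Sigma|+v-1\le v^{1+5/\ln\alpha}$ for all large $v$. ∎

Theorem 4 concerns margins in the common space, and it is not a lower bound on the number of random features. One can first approximate the pairwise maps and then apply Lemma 1. The approximation errors are then scaled together with the signal.

### 5.3 Comparison to earlier dimension bounds

- Lower bounds for ordinal embedding [6, 7] grow with the number of points, and [3] studies the accuracy lost below the dimension of a given instance. Our systems contain arbitrarily many points. Theorem 3 measures the cost of merging tasks that are each low-dimensional.
- The retrieval results [4, 15] relate dimension to sign rank and margin for one query–document matrix. For $\omega_I$, Definition 1 is a blockwise form of the order-preserving rank in [15]. Theorem 3 gives its exact worst case when each off-diagonal block has rank at most $l$, for $l\ge2$.
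- The multi-objective bound of [16] assumes approximation in Frobenius norm. We assume only that rankings are preserved, which allows unknown scales and nonlinear distortions in every block.

## 6 Concluding Remarks

On the dataset of Section 3, KMvDA needs a number of projections quadratic in the number of views. This can be reduced to $(2v-3)l+v-1$ within the same kernel model. For $l\ge2$, no method can guarantee fewer than $(2v-3)l$ projections, and with inner-product scoring this bound is exact.

These are worst-case results, and views that share most of their information may need far fewer projections. Three gaps remain: the additive term $v-1$ for Euclidean scoring, the sharp lower bound for $l=1$, and the difference between the orders $1/\alpha$ and $1/\ln\alpha$ in Theorem 4.

## References

[1] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012. arXiv:1111.0253.

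[2] N. Alon, M. B. Nathanson and I. Ruzsa. Adding distinct congruence classes modulo a prime. *American Mathematical Monthly* 102, 1995.

[3] D. Arvanitakis, V. Chatziafratis and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.

[4] K. Bangachev, G. Bresler, J. Kogan and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[5] K. Bangachev, G. Bresler, I. Noman and Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025. arXiv:2509.18552.

[6] Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B* 95, 2005.

[7] V. Chatziafratis and P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

[8] J. A. Dias da Silva and Y. O. Hamidoune. Cyclic spaces for Grassmann derivatives and additive theory. *Bulletin of the London Mathematical Society* 26, 1994.

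[9] H. Hotelling. Relations between two sets of variates. *Biometrika* 28, 1936.

[10] M. Kan, S. Shan, H. Zhang, S. Lao and X. Chen. Multi-view discriminant analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 38, 2016.

[11] X. Li, J. Gui and P. Li. Randomized kernel multi-view discriminant analysis. *ECAI*, 2020. arXiv:2004.01143.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[13] I. R. Shafarevich. *Basic Algebraic Geometry*, volumes 1 and 2, third edition. Springer, 2013.

[14] V. Strassen. Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik* 375/376, 1987.

[15] O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

[16] S. Zhang et al. Embedding subspace partitioning for dynamic multi-objective retrieval. arXiv:2609.30601, 2026.
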